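\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Oracle Complexity of Differentially Private Zeroth-Order Optimization at Every Level of Weak Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeroth-order methods allow a model to be fine-tuned under differential privacy (DP) from loss values alone. Liu et al.\ analyzed a stagewise method for $L$-Lipschitz, $\rho$-weakly convex losses in dimension $d$ whose average has quadratic growth $\mu$. Their bound for error $\alpha$ is at least of order $dK$ evaluations, where $K=L^2/(\mu\alpha)$, and their proof needs $\kappa=\rho/\mu<1/14$.

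We treat every $\kappa$. For $\kappa<1$, a two-point method uses $O(dK/(1-\kappa)^2)$ evaluations. With $\kappa$ bounded away from $1$, it attains the optimal private error without the logarithmic overhead of earlier value-query methods for convex losses. For $\kappa\ge1$, where spurious stationary points appear, we give a private method that uses
\[
\mathrm{poly}(d)\,K+\Big(\frac{\kappa+3}{4}\Big)^{d/2}e^{o(d)}\,\tilde O(\sqrt K)
\]
evaluations for fixed $\kappa$, and only $\mathrm{poly}(d)\,\tilde O(\sqrt K/\epsilon)$ records. Lower bounds show that the base $(\kappa+3)/4$ is exact, and that order $dK$ is necessary on datasets of size between $K$ and $e^d$. The evaluation count stays polynomial precisely up to $\kappa=1+O(\log d/d)$.
\end{abstract}

\section{Introduction}
Fine-tuning a large language model by backpropagation takes far more memory than running it. Zeroth-order (ZO) methods avoid this cost by using forward passes only \cite{mezo}. They also suit differential privacy, because the data affect each update through a single scalar \cite{dpzero,tang,liu}. The natural measure of their cost is the number of individual losses they evaluate.

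Liu et al.\ \cite{liu} bounded this number for nonsmooth, nonconvex losses. Under weak convexity and quadratic growth, their Theorem~2 gives the stagewise method DP-ZOSO the complexity
\begin{equation}\label{eq:liu}
O\Big(\frac{\gamma^2+dC^2+d\beta_S^2L^4}{\mu\alpha}
+\frac{dC^2P^2m\log(P/\delta)}{\epsilon^2n^2\mu\alpha}\Big).
\end{equation}
Here $n$ is the number of records, $\gamma^2$ is a gradient variance, $C^2=2L^2$, and $\beta_S,P,m$ are parameters of the method. The statement does not restrict $\rho$, but the proof requires a proximal term to convexify the loss. In our normalization this means $\kappa<1/14$. Published improvements in the range of $\kappa$ rely on a gradient inequality that is available only for $\kappa<1$ \cite{liao}. This leaves open what the problem costs in general, and whether privacy raises that cost.

\medskip\noindent\textbf{Our contributions.}
First, we treat $\kappa<1$ (Theorem~\ref{thm:sub}). We use Laplace noise whose scale is \emph{smaller} than the clipping threshold, and average the privacy loss over the random direction. This removes the logarithm that clipping normally costs.

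Second, we give a private method for all $\kappa\ge1$ (Theorem~\ref{thm:super}), which is our main result. Weak convexity and growth exclude different candidate minimizers. A geometric lemma supplies a point at which one of the two always excludes a fraction of about $((\kappa+3)/4)^{-d/2}$ of the candidates. Adding noise to exponentially many queries would require exponentially many records. We instead run the search on small batches, corrected by one private vector, and release only an aggregate. The error then decays as $1/(n\epsilon)^2$, up to logarithms, with a polynomial coefficient.

Third, we prove lower bounds that hold even without privacy (Theorem~\ref{thm:lower}).

Under the size conditions stated in the theorems, the complexity is therefore:
\begin{itemize}
\item $\Theta(dK)$, if $\kappa$ is at most a constant below $1$;
\item $d^{\Theta(1)}K$, if $\kappa\le1+O(\log d/d)$;
\item $((\kappa+3)/4)^{d/2+o(d)}$, if $\kappa>1$ is fixed and $K\le e^{o(d)}$.
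\end{itemize}

\section{Background and Related Work}

\subsection{DP Zeroth-Order Optimization}
DPZero \cite{dpzero} treats smooth losses. It obtains nearly dimension-free rates under a low effective rank assumption, which we do not make. Tang et al.\ \cite{tang} introduced scalar Laplace noise for private fine-tuning. For convex Lipschitz losses, Gopi, Lee and Liu \cite{gll} attain the optimal empirical risk with
\begin{equation}\label{eq:gll}
O\Big(\frac{n^2\epsilon^2}{\log(1/\delta)}\log^2\frac{nd}{\delta}\Big)
\end{equation}
value queries in expectation. Gu, Shi and Tian \cite{gst} study non-Euclidean versions. Remark~\ref{rem:gll} removes the squared logarithm in \eqref{eq:gll}. Our $\Omega(dK)$ bound adapts the Gaussian linear instances of \cite{duchi,gll} and is included for completeness.

\subsection{Weak Convexity and Growth}
Liao, Ding and Zheng \cite{liao} show that growth implies a restricted secant inequality when $\kappa<1$, and Theorem~\ref{thm:sub} uses their observation. Private first-order methods are known under Kurdyka--{\L}ojasiewicz inequalities \cite{menart} and quasar-convexity \cite{lowy}. Both conditions exclude spurious stationary points. Recent optimal bounds for weakly convex problems \cite{lipan} concern stationarity, whereas we need a global minimizer. Optimistic search \cite{munos} finds global minimizers at a cost governed by packing numbers. We know of no earlier determination of the exponential base for the present class, with or without privacy.

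\subsection{Techniques We Build On}
Our geometric lemma uses Eldan's stochastic localization \cite{eldan} in its Gaussian channel form \cite{eam}. The linear correction of a batch loss comes from DANE \cite{dane}; we average it along a private trajectory to handle nonsmooth losses. Aggregation follows \cite{nrs,mt}. Hiding a direction behind a radial function outside a cone is a known device for approximately convex functions \cite{rl}. We also use the moment method of \cite{abadi}, the concentration argument of \cite{shamir}, and the iterate weights of \cite{lsb}.

\section{Preliminary}

\subsection{Problem Setting}
For a dataset $\cD=(x_1,\dots,x_n)$ let $F(\theta)=\frac1n\sum_if(\theta,x_i)$. We minimize $F$ over a known compact convex set $\Omega\subset\R^d$. Norms are Euclidean, and $B(c,R)$ is a closed ball.

\begin{assumption}\label{as:loss}
For every possible record $x$, the loss $f(\cdot,x)$ is $L$-Lipschitz on $\R^d$ and $\rho$-weakly convex, that is, $f(\cdot,x)+\frac\rho2\|\cdot\|^2$ is convex.
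\end{assumption}

\begin{assumption}\label{as:growth}
There is $\theta^*\in\Omega$ such that, with $F^*=F(\theta^*)$,
\[
F(\theta)-F^*\ge\tfrac\mu2\|\theta-\theta^*\|^2\qquad(\theta\in\Omega).
\]
\end{assumption}

Liu et al.\ call this the PL condition, and their constant is $\mu_0=\mu/4$. Their proof takes $\lambda=7/(2\mu_0)<1/\rho$, which is the restriction $\kappa<1/14$. They impose growth on the smoothed loss over all of $\R^d$. A Lipschitz function cannot satisfy that, so we impose it on $\Omega$, and on $F$ itself. The two assumptions imply $\Omega\subset B(\theta^*,2L/\mu)$.

The parameters $L,\rho,\mu$ are known. Throughout,
\[
\kappa=\rho/\mu,\qquad K=L^2/(\mu\alpha)\ge1 .
\]
From now on $C$ denotes a sufficiently large absolute constant, $O(\cdot)$ hides absolute constants, and $\mathrm{poly}$ means $(2\kappa d)^{O(1)}$ when $\kappa\ge1$.

\begin{definition}[ZO oracle complexity]
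An evaluation returns $f(\theta,x_i)$ for a chosen $\theta\in\R^d$ and $i$. An algorithm is $\alpha$-accurate if its output $\hat\theta\in\Omega$ satisfies $F(\hat\theta)-F^*\le\alpha$ with probability at least $2/3$ under Assumptions~\ref{as:loss} and~\ref{as:growth}. Its complexity is its worst-case number of evaluations.
\end{definition}

\subsection{Differential Privacy}
\begin{definition}
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\cD)\in E]\le e^\epsilon\Pr[\mathcal A(\cD')\in E]+\delta$ for all events $E$ and all $\cD,\cD'$ that differ in one record.
\end{definition}
We take $0<\epsilon\le1$ and $0<\delta\le1/e$. Our privacy guarantees hold for all datasets, including those that violate Assumption~\ref{as:growth}.

\subsection{Zeroth-Order Optimization}
Let $v\sim N(0,I_d)$ and $f_\beta(\theta,x)=\E f(\theta+\beta v,x)$, and define $F_\beta$ likewise. Put
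\begin{equation}\label{eq:s}
s(\theta,x,v)=\frac{f(\theta+\beta v,x)-f(\theta-\beta v,x)}{2\beta}.
\end{equation}

\begin{lemma}[Gaussian smoothing \cite{ns,wain}]\label{lem:smooth}
The function $f_\beta$ is differentiable, $L$-Lipschitz and $\rho$-weakly convex. It satisfies $|f_\beta-f|\le L\beta\sqrt d$ and $\nabla f_\beta=\E[sv]$. Since $s$ is odd and $L$-Lipschitz in $v$, we have $\E e^{us/L}\le e^{u^2/2}$ for all real $u$.
\end{lemma}

In particular, for all $\theta,u\in\R^d$,
\begin{multline}\label{eq:wc}
\ip{\nabla F_\beta(\theta)}{\theta-u}\ge F(\theta)-F(u)\\
-\tfrac\rho2\|\theta-u\|^2-2L\beta\sqrt d,
\end{multline}
and the same holds for each individual loss.

\begin{lemma}[Convex minimization from values \cite{protasov}]\label{lem:convex}
Let a continuous convex function vary by at most $A$ on a known compact convex subset of $\R^d$. A deterministic algorithm finds a point of that set within $\zeta$ of the minimum value, using $(2d\log(3+A/\zeta))^{O(1)}$ function values.
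\end{lemma}

\section{Methodology}
Section~\ref{sec:query} introduces the private query that both algorithms use. Section~\ref{sec:sub} treats $\kappa<1$. Section~\ref{sec:elim} develops a non-private search for $\kappa\ge1$, and Section~\ref{sec:stage} makes it private. Section~\ref{sec:lower} gives the lower bounds. Proofs not given here are in the Appendix.

\subsection{Private Two-Point Queries}\label{sec:query}
Fix a budget $T\ge2$. A \emph{noisy query} at $\theta$ draws $x$ uniformly from $\cD$ and $v\sim N(0,I_d)$. It clips $s(\theta,x,v)$ to a value $\bar s$ in $[-2L\sqrt{\log T},2L\sqrt{\log T}]$, and returns
\[
g=(\bar s+\mathrm{Lap}(L))\,v ,
\]
where $\mathrm{Lap}(L)$ is independent Laplace noise of scale $L$.

\begin{theorem}[Privacy analysis]\label{thm:priv}
Suppose an adaptive algorithm accesses $\cD$ only through at most $T$ noisy queries and through $(\epsilon_j,0)$-DP subroutines, with fixed $\epsilon_j$ summing to at most $\epsilon/2$. It is $(\epsilon,\delta)$-DP if
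\begin{equation}\label{eq:n}
n^2\epsilon^2\ge C\big(T+\log^2(1/\delta)\big)\log(1/\delta).
\end{equation}
\end{theorem}

\begin{proof}
Scale so that $L=1$, and let $\cD,\cD'$ differ in the first record. We include $v$ and the noisy scalar of each query in the transcript. Fix the past and $v$, and let $\bar s_i,\bar s_i'$ be the clipped values under the two datasets. With $\varphi(y)=e^{-|y|}/2$, the scalar has density $p(y)=\frac1n\sum_i\varphi(y-\bar s_i)$ under $\cD$, and similarly $p'$ under $\cD'$. We have
\[
|p-p'|\le\tfrac1n\varphi\, e^{|\bar s_1|+|\bar s_1'|},\qquad
p'\ge\varphi\, e^{-\frac1n\sum_i|\bar s_i'|},
\]
the second by Jensen's inequality. So $w=p/p'-1$ satisfies $|w|\le A/n$, where
\[
A=\exp\Big(|\bar s_1|+|\bar s_1'|+\frac1n\sum_i|\bar s_i'|\Big).
\]
Clipping gives $A\le e^{6\sqrt{\log T}}\le e^{36}T^{1/4}$. Jensen's inequality and Lemma~\ref{lem:smooth} give $\E_vA^2\le2e^{18}$.

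Let $\ell=\log(1/\delta)$ and $\gamma=1+4\ell/\epsilon\le5\ell/\epsilon$. Since $2\ell T^{1/4}\le\sqrt{T\ell}+\ell^{3/2}$, condition \eqref{eq:n} ensures $\gamma|w|\le1$. Hence $(1+w)^\gamma\le1+\gamma w+\gamma^2w^2$. Because $\E_{p'}w=0$,
\[
\E_v\E_p(p/p')^{\gamma-1}=\E_v\E_{p'}(1+w)^\gamma\le1+2e^{18}\gamma^2/n^2 .
\]
The likelihood ratio $\mathcal L$ of the whole transcript therefore satisfies, under $\cD$,
\[
\E\mathcal L^{\gamma-1}\le\exp\big(2e^{18}\gamma^2T/n^2+(\gamma-1)\epsilon/2\big).
\]
The first term in the exponent is at most $\ell$ by \eqref{eq:n}. Markov's inequality gives $\Pr[\mathcal L>e^\epsilon]\le e^{\ell-2\ell}=\delta$, which implies $(\epsilon,\delta)$-DP.
\end{proof}

\begin{lemma}\label{lem:mom}
A noisy query at $\theta$ satisfies $\E\|g\|^2\le9dL^2$ and $\|\E g-\nabla F_\beta(\theta)\|\le2L/T$.
\end{lemma}

\subsection{DP-ZO Optimization Below the Threshold}\label{sec:sub}

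\begin{algorithm}[htb]
\caption{DP-ZOLO (DP Zeroth-Order Laplace Optimizer)}\label{alg:sgd}
\KwIn{compact convex $\cC$, step count $T'\le T$, stepsizes $\eta_t$}
Choose $\theta_1\in\cC$\;
\For{$t=1$ \KwTo $T'$}{
$g_t\gets$ noisy query at $\theta_t$\;
$\theta_{t+1}\gets$ projection of $\theta_t-\eta_tg_t$ onto $\cC$\;}
\end{algorithm}

\begin{theorem}\label{thm:sub}
Let $\kappa<1$. Run DP-ZOLO with $\cC=\Omega$, $T'=T$, $\eta_t=4/((\mu-\rho)(t+1))$ and $\beta\le4L/(\mu T\sqrt d)$. Output $\hat\theta=\theta_t$, $t\le T$, with probability proportional to $t$. This is $(\epsilon,\delta)$-DP under \eqref{eq:n}. Under Assumptions~\ref{as:loss} and~\ref{as:growth},
\[
\E F(\hat\theta)-F^*\le\frac{104\,dL^2}{(1-\kappa)^2\mu T}.
\]
The ZO oracle complexity is thus $O(dK/(1-\kappa)^2)$.
\end{theorem}

We also need DP-ZOLO with a constant stepsize. Define
\[
\Reg=\max_{u\in\cC}\frac1{T'}\sum_{t=1}^{T'}\ip{\nabla F_\beta(\theta_t)}{\theta_t-u}.
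\]

\begin{lemma}\label{lem:reg}
Let $\cC$ have diameter at most $D$, and let $\eta_t=D/(L\sqrt{dT'})$. Under Assumption~\ref{as:loss},
\begin{gather*}
\E\Big\|\frac1{T'}\sum_t(g_t-\nabla F_\beta(\theta_t))\Big\|\le5L\sqrt{d/T'},\\
\E\max\{\Reg,0\}\le15LD\sqrt{d/T'}.
\end{gather*}
A uniformly random iterate has expected excess loss over $\min_\cC F$ at most
\begin{equation}\label{eq:polish}
\rho D^2/2+2L\beta\sqrt d+15LD\sqrt{d/T'} .
\end{equation}
\end{lemma}

\begin{remark}\label{rem:gll}
If $n\epsilon\ge C\log^{3/2}(1/\delta)$, we may take $T=\Theta(n^2\epsilon^2/\log(1/\delta))$. For $\kappa$ bounded away from $1$, Theorem~\ref{thm:sub} then gives error $O(dL^2\log(1/\delta)/(\mu n^2\epsilon^2))$. For convex losses without growth, \eqref{eq:polish} with small $\beta$ gives $O(LD\sqrt{d\log(1/\delta)}/(n\epsilon))$. These are the optimal rates for strongly convex and for convex losses \cite{bst,gll}. Both use $2T$ evaluations, a factor $\log^2(nd/\delta)$ fewer than \eqref{eq:gll}. Unlike \cite{gll}, we evaluate losses outside the constraint set.
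\end{remark}

\subsection{Eliminating Candidate Minimizers}\label{sec:elim}
Now let $\kappa\ge1$, and define
\[
I=\frac d2\log\frac{\kappa+3}4,\qquad \Lambda=\log(2\kappa)\log(2d),
\]
\begin{equation}\label{eq:par}
\lambda=2\kappa d,\quad r^2=\frac1{1000\lambda},\quad
\omega=\frac{r^2}{40d},\quad \xi=\frac{\omega}{8\lambda}.
\end{equation}
For a probability measure $P$, let $b(P)$ be its mean and $V(P)=\E_P\|z-b(P)\|^2$.

Suppose we inspect the objective at $y=b(P)$. If it is large there, weak convexity forces it to be large on part of $P$. If it is small, growth excludes the candidates far from $y$. We therefore want a set of candidates concentrated around $y$ and another set far from $y$, both as large as possible.

\begin{lemma}[Splitting]\label{lem:split}
There is $N=N(\kappa,d)$ with $\log N\le I+O(\sqrt{I\Lambda}+\Lambda)$ such that the following holds. Every finite nonempty $\cZ\subset\R^d$ of diameter at most $2$ carries probability measures $P,P'$, with all point masses at most $N/|\cZ|$, for which
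\[
\E_{P'}\|z-b(P)\|^2\ge(\kappa+2/d)\,V(P)-2\omega .
\]
\end{lemma}

Two opposite caps of a sphere attain the exponent $I$. The lemma says that every set can be split essentially as well as a sphere.

\begin{lemma}[Elimination]\label{lem:elim}
Let $\cC\subset B(0,1)$ be compact and convex with $0\in\cC$. Let $H$ be $\kappa$-weakly convex and $3\bar L$-Lipschitz. A deterministic procedure $\mathrm{Elim}(H)$ evaluates $H$ at most $N\,\mathrm{poly}\cdot\log^{O(1)}(3+\bar L)$ times and returns $\hat y\in\cC$. If some $\theta^*\in\cC$ satisfies
\begin{equation}\label{eq:apx}
H(\theta)-H(\theta^*)\ge\tfrac12\|\theta-\theta^*\|^2-\xi\qquad(\theta\in\cC),
\end{equation}
then $\|\hat y-\theta^*\|\le1/8$.
\end{lemma}

\subsection{DP-ZO Stagewise Elimination}\label{sec:stage}
A stage starts from $c\in\Omega$ with $\|c-\theta^*\|\le R\le2L/\mu$ and halves $R$. Within the stage we use the \emph{normalized} losses $f(c+R\theta,x)/(\mu R^2)$, and $\cC\subset B(0,1)$ is the image of $\Omega\cap B(c,R)$. The growth constant becomes $1$, the weak convexity constant becomes $\kappa$, and the Lipschitz constant becomes $\bar L=L/(\mu R)\ge1/2$. We keep the same symbols for the other rescaled quantities.

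An uncorrected batch needs about $\bar L^2$ records to satisfy \eqref{eq:apx}, which would lead to an error of order $1/(n\epsilon)$. The next lemma reduces this to about $\bar L$. For a batch $\cB$ with average loss $F_\cB$, and points $\theta_1,\dots,\theta_{T'}$, put
\[
g_\cB=\frac1{T'|\cB|}\sum_t\sum_{x\in\cB}\nabla f_\beta(\theta_t,x).
\]

\begin{lemma}[Corrected batches]\label{lem:batch}
In a normalized stage, suppose Assumptions~\ref{as:loss} and~\ref{as:growth} hold, $\theta^*\in\cC$ and $2\bar L\beta\sqrt d\le1$. Fix points $\theta_t\in\cC$ with $\Reg\le1$. Let $\zeta=\xi/(26\kappa)$, and let $\cB$ consist of
\[
m=\lceil C\kappa d\bar L\zeta^{-2}\log(2\bar L/\zeta)\rceil
\]
independent uniform draws from $\cD$. With probability at least $0.95$, the function $H=F_\cB+\ip{w}{\cdot}$ satisfies \eqref{eq:apx} for every $w$ with $\|w-(g_\cD-g_\cB)\|\le2\zeta$.
\end{lemma}

Algorithm~\ref{alg:stage} combines these tools. It uses $S=\lceil\log_4(96\kappa K)\rceil$ stages, radii $R_s=2^{1-s}L/\mu$, and $\beta=\mu R_S^2/(2L\sqrt d)$ in the original units. The budget $T$ is the total number of steps in lines 4 and 11, which is known in advance. All runs of DP-ZOLO use the stepsize of Lemma~\ref{lem:reg}. Both averages $\tilde g$ are projected onto $B(0,\bar L)$.

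\begin{algorithm}[htb]
\caption{DP-ZOSE (DP Zeroth-Order Stagewise Elimination)}\label{alg:stage}
Choose $c\in\Omega$\;
\For{$s=0$ \KwTo $S-1$}{
Normalize at $(c,R_s)$. Set $p=\frac1{12(S-s)^2}$, $T'=\lceil Cd\bar L^2/(p\zeta)^2\rceil$, $k=\lceil C(d+\log\frac1p)\rceil$\;
Run DP-ZOLO on $\cC$ for $T'$ steps. Keep the iterates $\theta_t$ and the average $\tilde g_\cD$ of the $g_t$\;
\For{$j=1$ \KwTo $k$}{
Draw a fresh batch $\cB$ as in Lemma~\ref{lem:batch}\;
Make one noisy query at each $\theta_t$, with $\cB$ in place of $\cD$. Let $\tilde g_\cB$ be the average\;
$y_j\gets\mathrm{Elim}(F_\cB+\ip{\tilde g_\cD-\tilde g_\cB}{\cdot})$\;}
From a $\frac18$-net of $\cC$ with at most $17^d$ points, draw $u$ with probability proportional to $\exp(\#\{j:\|y_j-u\|\le\frac14\})$\;
$c\gets c+R_su$\;}
Run DP-ZOLO on $\Omega\cap B(c,R_S)$ for $\lceil CdK\rceil$ steps and return a uniformly random iterate\;
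\end{algorithm}

\begin{theorem}\label{thm:super}
Let $\kappa\ge1$ and
\begin{equation}\label{eq:n2}
n\epsilon\ge(2\kappa d)^C\sqrt K\log^{3/2}(K/\delta).
\end{equation}
Then DP-ZOSE is $(\epsilon,\delta)$-DP and $\alpha$-accurate. Its ZO oracle complexity is at most
\begin{multline*}
(2\kappa d)^CK\\
+\Big(\frac{\kappa+3}4\Big)^{d/2}e^{C(\sqrt{I\Lambda}+\Lambda)}\sqrt K\log^C(3K).
\end{multline*}
\end{theorem}

\begin{remark}
A smaller $\rho$ can always be increased to $\mu$, so the theorem also removes the singularity of Theorem~\ref{thm:sub} at $\kappa=1$. For $\kappa\le1+O(\log d/d)$ the bound is $d^{O(1)}K$. For every $\kappa$, the leading term as $\alpha\to0$ has a polynomial coefficient, since the exponential factor multiplies only $\tilde O(\alpha^{-1/2})$.
\end{remark}

\subsection{Lower Bounds}\label{sec:lower}
\begin{theorem}\label{thm:lower}
For a suitable ball $\Omega$ in each case, the complexity $Q$ of any $\alpha$-accurate randomized algorithm, private or not, satisfies the following.
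\begin{enumerate}
\item[(a)] If $\kappa>1$, $d\ge2$ and $K\ge144\kappa$, then for every $n$,
\[
Q\ge\frac23\Big(\frac{\kappa+3}4\Big)^{(d-1)/2}-1 .
\]
\item[(b)] If $C\le K\le n\le e^d$, then $Q\ge dK/C$, even for convex losses.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\kappa\ge1.01$, the factor $e^{C(\sqrt{I\Lambda}+\Lambda)}$ changes the exponent $I$ by a relative $O(\sqrt{\log d/d})$, uniformly in $\kappa$. So (a) matches the base in Theorem~\ref{thm:super}. Part (a) also excludes a bound $d^{O(1)}K$ for bounded $\kappa$ once $(\kappa-1)d/\log d\to\infty$. In the overparameterized case $d\ge n$, the condition $K\le n$ of (b) holds throughout the private range of Theorem~\ref{thm:sub}.
\end{remark}

\section{Conclusion}
We have extended the guarantee of Liu et al.\ from $\kappa<1/14$ to every $\kappa$. The complexity is determined up to constants below the threshold when $K\le n\le e^d$, and its exponential base is determined exactly above the threshold. Privacy affects neither. Some questions remain open. The polynomial factors in Theorem~\ref{thm:super} are large, and we have not shown that the factor $\sqrt K$ in its second term is necessary. DP-ZOSE also uses exponential computation even when its evaluation count is polynomial, so of the two methods only DP-ZOLO is suited to large models.

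\appendix[Complete Proof]

\subsection{Analysis of DP-ZOLO}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Lemma~\ref{lem:smooth} gives $\Pr[|s|>uL]\le2e^{-u^2/2}$, so $\E s^4\le16L^4$. By Cauchy--Schwarz,
\[
\E\|g\|^2\le4L^2\sqrt{d(d+2)}+2L^2d\le9dL^2 .
\]
With $a=2\sqrt{\log T}$,
\[
\E(s-\bar s)^2\le L^2\int_0^\infty4u\,e^{-(a+u)^2/2}\,du\le4L^2/T^2 .
\]
Hence $|\E(s-\bar s)\ip{v}{u}|\le2L/T$ for every unit vector $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Privacy follows from Theorem~\ref{thm:priv}. Write $\tau=1-\kappa$, $a_t=\E\|\theta_t-\theta^*\|^2$ and $\Delta_t=\E F(\theta_t)-F^*$. Growth gives $\Delta_t\ge\mu a_t/2$. By \eqref{eq:wc} and Lemma~\ref{lem:mom}, with $e_0=16L^2/(\mu T)$,
\begin{align*}
\E\ip{g_t}{\theta_t-\theta^*}&\ge\Delta_t-\tfrac\rho2a_t-e_0\ge\tau\Delta_t-e_0\\
&\ge\tfrac\tau2\Delta_t+\tfrac{\tau\mu}4a_t-e_0 .
\end{align*}
Projection is nonexpansive, so
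\[
a_{t+1}\le\frac{t-1}{t+1}a_t-\eta_t\tau\Delta_t+2\eta_te_0+9\eta_t^2dL^2 .
\]
Multiply by $t(t+1)$ and sum. The terms in $a_t$ telescope, leaving
\[
\frac4\mu\sum_tt\Delta_t\le\frac{8e_0}{\tau\mu}\sum_tt+\frac{144dL^2T}{\tau^2\mu^2}.
\]
The expected error is therefore at most $2e_0/\tau+72dL^2/(\tau^2\mu T)$, which gives the stated bound. Markov's inequality gives the complexity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
By Lemma~\ref{lem:mom}, $e_t=\nabla F_\beta(\theta_t)-g_t$ is a martingale difference with second moment at most $9dL^2$, plus a vector of norm at most $2L/T$. Thus $\E\|\sum_te_t\|\le5L\sqrt{dT'}$, and likewise $\E|\sum_t\ip{e_t}{\theta_t-\theta_1}|\le5LD\sqrt{dT'}$. Expanding $\|\theta_{t+1}-u\|^2$ and telescoping gives
\begin{multline*}
T'\,\Reg\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2\\
+\Big|\sum_t\ip{e_t}{\theta_t-\theta_1}\Big|+D\Big\|\sum_te_t\Big\| .
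\end{multline*}
The right side is nonnegative and has mean at most $15LD\sqrt{dT'}$. Averaging \eqref{eq:wc} over the iterates gives \eqref{eq:polish}.
\end{proof}

\subsection{The Splitting Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\nu$ be uniform on $\cZ$. Put $\kappa'=\kappa+2/d$, $U=\log\frac{\kappa'+3}4$ and $I'=dU/2$. Then $U\ge1/(3d)$ and $I'\le I+1/4$. Set
\[
k=\Big\lceil8U+\sqrt{I'(1+U)/\log(2d)}\Big\rceil,\qquad q=e^{-U/k}.
\]
Define $\tilde h$, $h$ and $t$ by
\[
\tilde h=\frac h{1+h}=\frac{1-q}{q^2},\qquad t=\sqrt{hd}.
\]
Since $U/k\le1/8$, we have $U/k\le h\le U/k+O(U^2/k^2)$.

\emph{Step 1: one refinement.}
Let $P$ have mean $b$ and variance $V>0$. Draw $Z\sim P$ and an independent $G\sim N(0,I_d)$. Put
\[
J=1+\Big\lfloor\frac{\|Z-b\|^2}{hV}\Big\rfloor,\qquad \varrho_J=\sqrt{JhV},
\]
\[
\phi=t(Z-b)/\varrho_J,\qquad Y=\phi+G .
\]
Then $\|\phi\|\le t$, $\E J\le1+1/h$ and $\E\varrho_J^2\le(1+h)V$. Let $P^+$ be the law of $Z$ given $(J,Y)$, with mean $b^+$ and variance $V^+$. If $V=0$, take $J=1$, $\phi=0$ and $P^+=P$. In that case \eqref{eq:drop} and \eqref{eq:anti} below are trivial, with $0/0=0$.

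For fixed $J$, the measure $P^+$ depends on $Y$ through the tilt $\exp(t\ip{Y}{z}/\varrho_J)$. Hence the Jacobian of $b^+$ in $Y$ is $t/\varrho_J$ times the covariance matrix of $P^+$. Let $v_J=\E[V^+\mid J]$ and $\sigma_J=v_J/\varrho_J$. Gaussian integration by parts in $G$, with $Z$ fixed, gives
\begin{equation}\label{eq:stein}
\E[\ip{b^+-b}{G}\mid J]=t\sigma_J .
\end{equation}
Since $\E[\|G\|^2\mid J]=d$, Cauchy--Schwarz gives $\E[\|b^+-b\|^2\mid J]\ge h\sigma_J^2$. The law of total variance and Cauchy--Schwarz then give
\[
V-\E V^+\ge h\,\E\sigma_J^2\ge h\frac{(\E v_J)^2}{\E\varrho_J^2}\ge\tilde h\frac{(\E V^+)^2}{V}.
\]
Because $q+\tilde hq^2=1$, it follows that
\begin{equation}\label{eq:drop}
\E V^+\le qV,\qquad \E\|b^+-b\|^2\ge(1-q)V .
\end{equation}

\emph{Step 2: refining a pair.}
Refine $P$ and $P'$ together, with $Z,Z'$ independent of each other and of the noises $G,G'$. Write $W=\sqrt{VV'}$ and $W^+=\sqrt{V^+V'^+}$. Both increments of the means are centered, so the expected increase of $\|b-b'\|^2$ equals
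\[
\Gamma=\E\|(b^+-b)-(b'^+-b')\|^2 .
\]
By \eqref{eq:drop}, $\E W^+\le qW$ for any coupling of the noises. If $G,G'$ are independent, \eqref{eq:drop} also gives
\begin{equation}\label{eq:ind}
\Gamma\ge(1-q)(V+V')\ge2(1-q)W .
\end{equation}
Now take $G'=-G$. By \eqref{eq:stein}, the inner product of $(b^+-b)-(b'^+-b')$ with $G$ has conditional mean $t(\sigma_J+\sigma'_{J'})$ given $(J,J')$. Since $J,J'$ are independent,
\[
\Gamma\ge h\,\E(\sigma_J+\sigma'_{J'})^2\ge4h\,\E\sigma_J\,\E\sigma'_{J'} .
\]
Cauchy--Schwarz gives $\E\sigma_J\ge(\E\sqrt{v_J})^2/\E\varrho_J$, and $\E\varrho_J\le\sqrt{(1+h)V}$. Applied conditionally on $(J,J')$, it also gives $\E W^+\le\E\sqrt{v_J}\;\E\sqrt{v'_{J'}}$. Therefore
\begin{equation}\label{eq:anti}
\Gamma\ge4\tilde h\,(\E W^+)^2/W .
\end{equation}

\emph{Step 3: iteration.}
Start from $P_0=P_0'=\nu$ and refine $k+1$ times. Use independent noises in the first two refinements and opposite noises afterwards. Let
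\[
D_j=\E\|b_j-b_j'\|^2,\qquad W_j=\E\sqrt{V_jV_j'} .
\]
We claim that
\begin{equation}\label{eq:sep}
D_{k+1}\ge(\kappa'-1)W_{k+1}.
\end{equation}
We may assume $W_{k+1}>0$, so that every $X_j=D_j/W_j$ is defined. By \eqref{eq:ind}, $X_{j+1}\ge(X_j+2(1-q))/q$ for $j=0,1$. Hence $X_2\ge4(1-q)/q$.

For $j\ge2$, \eqref{eq:anti} and Cauchy--Schwarz give $D_{j+1}\ge D_j+4\tilde hW_{j+1}^2/W_j$. With $u=W_{j+1}/W_j\le q$, this reads
\[
X_{j+1}\ge X_j/u+4\tilde hu .
\]
If $X_j\ge4\tilde hq^2=4(1-q)$, the right side is nonincreasing in $u\in(0,q]$. Evaluating it at $u=q$ gives $X_{j+1}+4\ge(X_j+4)/q$, and the condition on $X_j$ persists. Starting from $X_2+4\ge4/q$, we obtain $X_{k+1}+4\ge4q^{-k}=\kappa'+3$. This is \eqref{eq:sep}.

\emph{Step 4: the density.}
Considered alone, $(P_j)$ has the law of the successive posteriors of a single $Z\sim\nu$, given observations $o=(J_j,Y_j)_{j\le k+1}$. Indeed, the next observation has the same conditional law in both descriptions. In the second description, $P_{k+1}(Z)/\nu(Z)=p(o\mid Z)/p(o)$.

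Let $p_0$ be the density under which all observations are independent, each $Y_j$ is standard Gaussian, and $\Pr[J_j=i]=1/(i(i+1))$. Then
\begin{multline*}
\log\frac{P_{k+1}(Z)}{\nu(Z)}=\log\frac{p_0(o)}{p(o)}+\sum_j\log\big(J_j(J_j+1)\big)\\
+\sum_j\Big(\ip{\phi_j}{G_j}+\tfrac12\|\phi_j\|^2\Big).
\end{multline*}
Put $\mathcal E=(k+1)t^2$ and $x=\log(12(\kappa'+2)/\omega)$. Each of the following fails with probability at most $e^{-x}$:
\begin{itemize}
\item $p_0(o)/p(o)\le e^x$, because the ratio has mean at most $1$;
\item $\prod_j(J_j+1)\le(2+1/h)^{k+1}e^x$, because $J_j+1$ has mean at most $2+1/h$ given the earlier observations;
\item $\sum_j\ip{\phi_j}{G_j}\le\sqrt{2\mathcal Ex}$, because $\|\phi_j\|\le t$ and $\phi_j$ is determined by $Z$ and the earlier noises.
\end{itemize}
So $P_{k+1}(Z)\le N_0\nu(Z)$ with probability at least $1-3e^{-x}$, where
\[
\log N_0=\tfrac{\mathcal E}2+\sqrt{2\mathcal Ex}+2(k+1)\log(2+\tfrac1h)+3x .
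\]
Our choice of $k$ gives
\[
\mathcal E/2=I'+O\big(I'(1+U)/k\big)=I'+O(\sqrt{I'\Lambda}).
\]
It also gives $1/h\le k/U=O(d)$, so the third term of $\log N_0$ is $O(\sqrt{I'\Lambda}+\Lambda)$. Finally $x=O(\Lambda)$. Hence $N=N_0+1$ has the stated size. The same bounds hold for $P'_{k+1}$.

\emph{Step 5: truncation.}
Let $\pi$ be the mass that $P_{k+1}$ puts on points where it exceeds $N_0\nu$. Remove that mass and add $\pi\nu$. The resulting measure $P$ satisfies $P\le N\nu$ and is within total variation $\pi$ of $P_{k+1}$. Define $\pi'$ and $P'$ in the same way. By Step 4, $\E(\pi+\pi')\le6e^{-x}$. Consider
\[
\Psi(P,P')=\E_{P\otimes P'}\|z-z'\|^2-(\kappa'+1)\min\{V,V'\}.
\]
The first term equals $\|b-b'\|^2+V+V'$, so $\Psi\ge\|b-b'\|^2-(\kappa'-1)\sqrt{VV'}$. By \eqref{eq:sep}, $\Psi$ has nonnegative mean before truncation.

Squared distances are at most $4$, and $V(P)=\frac12\E_{P\otimes P}\|z-z'\|^2$. So truncation changes $\Psi$ by at most $4(\kappa'+2)(\pi+\pi')$, whose mean is at most $2\omega$. Some realization therefore has $\Psi(P,P')\ge-2\omega$. Order this pair so that $V(P)\le V(P')$. Then $\Psi=\E_{P'}\|z-b(P)\|^2-\kappa'V(P)$, which proves the lemma.
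\end{proof}

\subsection{Analysis of DP-ZOSE}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
\emph{Probes.} For $y\in\cC$, the function $H+\frac\lambda2\|\cdot-y\|^2$ is $(\lambda-\kappa)$-strongly convex, and $\lambda-\kappa\ge1$. To \emph{probe} $y$, minimize it over $\cC$ to accuracy $\xi^2/2$ by Lemma~\ref{lem:convex}. Let $p_y$ be the point found and $M_y$ its value. Then $p_y$ is within $\xi$ of the exact minimizer. Define
\begin{align*}
\ell_y(z)&=M_y+\tfrac{\lambda-\kappa}2\|z-p_y\|^2-\tfrac\lambda2\|z-y\|^2,\\
u_y(z)&=M_y-\tfrac\lambda{2(\lambda+1)}\|z-y\|^2 .
\end{align*}
Both functions are $4\lambda$-Lipschitz on $\cC$.

\emph{The procedure.} Probe $0$, and take a grid of spacing $\lambda\xi$ on $[M_0-\lambda,M_0+\lambda]$. For each grid value $a$, initialize $\cZ\subset\cC$ to a $\xi$-net with at most $(3/\xi)^d$ points. Repeat the following until $\cZ$ is empty. Take $P,P'$ from Lemma~\ref{lem:split}, which costs no evaluations. Probe $y=b(P)\in\cC$, and delete every $z$ for which
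\[
\|z-y\|\le r,\quad\text{or }\ \ell_y(z)>a+\omega,\quad\text{or }\ u_y(z)<a-\omega .
\]
At the end, return the probed point $\hat y$ with the smallest $M_{\hat y}$.

\emph{Number of probes.} If $P(B(y,r))\ge1/2$, the deleted set has $P$-mass at least $1/2$. Otherwise $V=V(P)\ge r^2/2$. Since $\E_P\|z-p_y\|^2\ge V$,
\[
\E_P\ell_y\ge M_y-\kappa V/2 .
\]
Also $\frac\lambda{\lambda+1}(\kappa+\frac2d)\ge\kappa+\frac1{2d}$, so Lemma~\ref{lem:split} gives
\[
\E_{P'}u_y\le M_y-\kappa V/2-V/(4d)+\omega .
\]
Thus $\E_P\ell_y-\E_{P'}u_y\ge r^2/(8d)-\omega=4\omega$. Hence $\E_P\ell_y\ge a+2\omega$ or $\E_{P'}u_y\le a-2\omega$.

A random variable $X$ whose range has length at most $8\lambda$ satisfies $\Pr[X>\E X-\omega]\ge\omega/(8\lambda+\omega)$. Apply this to $\ell_y$ or to $-u_y$. In every case the deleted set has mass at least $\omega/(9\lambda)$ under $P$ or $P'$. It therefore contains at least a fraction $\omega/(9\lambda N)$ of $\cZ$. Each of the $O(1/\xi)$ grid values thus takes $O(N\lambda\omega^{-1}d\log(3/\xi))$ probes. With Lemma~\ref{lem:convex}, this gives the evaluation bound. It does not use \eqref{eq:apx}.

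\emph{Accuracy.} Assume \eqref{eq:apx} and put $a^*=H(\theta^*)$. Minimizing the sum of the two quadratics gives the left inequality below, and comparing with $\theta^*$ gives the right one:
\begin{multline}\label{eq:env}
\tfrac\lambda{2(\lambda+1)}\|y-\theta^*\|^2-\xi\le M_y-a^*\\
\le\tfrac\lambda2\|y-\theta^*\|^2+\xi .
\end{multline}
In particular $u_y(\theta^*)\ge a^*-\xi$. Strong convexity would give $\ell_y(\theta^*)\le a^*$ for an exact probe. The errors in $M_y$ and $p_y$ add at most $\xi+2\lambda\xi$, so $\ell_y(\theta^*)\le a^*+3\lambda\xi$.

By \eqref{eq:env} at $y=0$, some grid value has $|a-a^*|\le\lambda\xi$. Let $z^*$ be a net point within $\xi$ of $\theta^*$. For that $a$ and every $y$, we have $\ell_y(z^*)\le a+8\lambda\xi=a+\omega$ and $u_y(z^*)\ge a-\omega$. So $z^*$ is deleted by the first rule, and some probed point is within $r+\xi\le2r$ of $\theta^*$. Since $\lambda\ge2$, \eqref{eq:env} gives
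\[
\tfrac13\|\hat y-\theta^*\|^2\le2\lambda r^2+2\xi<\tfrac1{192}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
For a record $x$ and $\theta\in\cC$, define
\begin{multline*}
\Delta_x(\theta)=f(\theta,x)+3\kappa\\
-\frac1{T'}\sum_t\big[f(\theta_t,x)+\ip{\nabla f_\beta(\theta_t,x)}{\theta-\theta_t}\big].
\end{multline*}
By \eqref{eq:wc} for the individual loss, $\Delta_x\ge0$. Also $\Delta_x\le4\bar L+3\kappa\le A:=10\kappa\bar L$, and $\Delta_x$ is $2\bar L$-Lipschitz. Write $\Delta_\cD$ and $\Delta_\cB$ for the averages. Since $F(\theta_t)\ge F^*$ and $\Reg\le1$,
\[
\Delta_\cD(\theta)\le F(\theta)-F^*+4\kappa .
\]

Nonnegativity bounds the variance of $\Delta_x(\theta)$ by $A\Delta_\cD(\theta)$. By Bernstein's inequality, at a fixed $\theta$ and with probability at least $1-2e^{-u}$,
\[
|\Delta_\cB-\Delta_\cD|\le\sqrt{\frac{2A\Delta_\cD u}m}+\frac{Au}m\le\zeta\Delta_\cD+\frac{2Au}{\zeta m}.
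\]
Take a union bound over a $(\zeta/\bar L)$-net of $\cC$, with $u=O(d\log(2\bar L/\zeta))$. The choice of $m$ makes the last term at most $\zeta$. Extending from the net, we have with probability at least $0.95$ that $|\Delta_\cB-\Delta_\cD|\le\zeta\Delta_\cD+6\zeta$ throughout $\cC$.

Up to an additive constant, $\Delta_\cB-\Delta_\cD$ equals $F_\cB-F+\ip{g_\cD-g_\cB}{\cdot}$. Replacing $g_\cD-g_\cB$ by $w$ costs at most $2\zeta$ on $\cC$. So for some constant $c_0$,
\[
|H-F-c_0|\le\zeta(F-F^*+12\kappa)\quad\text{on }\cC .
\]
Therefore
\begin{align*}
H(\theta)-H(\theta^*)&\ge(1-\zeta)(F(\theta)-F^*)-24\kappa\zeta\\
&\ge\tfrac12\|\theta-\theta^*\|^2-26\kappa\zeta .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
\emph{Evaluations.} In stage $s$ we have $\bar L=2^{s-1}$, and $4^S=O(\kappa K)$. The parameters $1/p$ and $k$ grow at most polynomially in $S-s$, so the sums over stages converge geometrically:
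\[
T+\sum_sk_sT_s'\le\mathrm{poly}\cdot K,
\]
\[
\sum_sk_sm_s\le\mathrm{poly}\cdot\sqrt K\log(3K).
\]
Each function passed to Elim is $\kappa$-weakly convex and $3\bar L$-Lipschitz, and one of its values costs $m_s$ evaluations. Lemmas~\ref{lem:split} and~\ref{lem:elim} now give the stated complexity.

\emph{Privacy.} Treat lines 5--9 as one subroutine with output $u$. It accesses $\cD$ only through $km$ independent draws. Fix all draws but one, and fix the internal randomness of line 7. The remaining draw affects a single $y_j$, so it changes the probability of each $u$ by a factor of at most $e^2$. Switching the law of this draw from uniform on $\cD'$ to uniform on $\cD$ moves mass $1/n$. It therefore multiplies the probability of $u$ by at most $1+(e^2-1)/n$. Switching the draws one at a time shows that the subroutine is $(7km/n,0)$-DP.

By \eqref{eq:n2} and the two sums above, $\sum_s7k_sm_s/n\le\epsilon/2$ and \eqref{eq:n} holds. Theorem~\ref{thm:priv} applies.

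\emph{Accuracy.} Initially $\|c-\theta^*\|\le R_0$. Suppose $\|c-\theta^*\|\le R_s$ at the start of stage $s$. Our choice of $\beta$ gives $2\bar L\beta\sqrt d\le1$ in normalized units. By Lemma~\ref{lem:reg} and Markov's inequality, with probability at least $1-2p/3$,
\[
\Reg\le1\quad\text{and}\quad\|\tilde g_\cD-g_\cD\|\le\zeta .
\]
The projection of $\tilde g_\cD$ cannot increase its error, since $\|g_\cD\|\le\bar L$.

Condition on such an outcome of line 4. The $k$ runs are then independent. In each, Lemma~\ref{lem:mom} applied to $\cB$ and Markov's inequality give $\|\tilde g_\cB-g_\cB\|\le\zeta$ with probability at least $0.95$. By Lemmas~\ref{lem:batch} and~\ref{lem:elim}, $\|y_j-\theta^*\|\le1/8$ with probability at least $0.9$. By Hoeffding's inequality this holds in at least $3k/4$ runs, except with probability $e^{-0.045k}$.

In that case the net point nearest $\theta^*$ has count at least $3k/4$. Every net point farther than $1/2$ from $\theta^*$ has count at most $k/4$, so such a point is selected with probability at most $17^de^{-k/2}$. The last two failure probabilities sum to at most $p/3$. Hence the stage halves the radius with probability at least $1-p$.

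The values of $p$ sum to less than $1/6$. If all stages succeed, the final domain contains $\theta^*$, and $R_S^2\le\alpha/(24\rho)$. With $D=2R_S$, the three terms of \eqref{eq:polish} are at most $\alpha/12$, $\alpha/24$ and $\alpha/24$. By Markov's inequality the final run fails with probability at most $1/6$.
\end{proof}

\subsection{Lower Bounds}
In both parts we fix the algorithm's random seed and draw the instance at random.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $a=\sqrt{(\kappa-1)/(\kappa+3)}$, so that
\[
1-a^2=\frac4{\kappa+3},\qquad 1+3a^2=\kappa(1-a^2).
\]
Let $\psi(u)=u^2/2$ on $[0,2]$ and $\psi(u)=2u-2$ for $u>2$. Put
\[
g(t)=\psi\big(\sqrt{1+t^2+2at}\big),\qquad G(\theta)=g(\|\theta\|).
\]
The function $g$ is convex and nondecreasing on $[0,\infty)$, so $G$ is convex and $G\ge1/2$. For a unit vector $z$, let $A_z=\{y:|\ip yz|\le a\|y\|\}$, and define
\begin{gather*}
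q_y(\theta)=G(y)+\ip{\nabla G(y)}{\theta-y}-\tfrac\kappa2\|\theta-y\|^2,\\
F_z(\theta)=\max\Big\{\psi(\|\theta-z\|),\ \sup_{y\in A_z\setminus\{0\}}q_y(\theta)\Big\}.
\end{gather*}
As a supremum of $\kappa$-weakly convex functions, $F_z$ is $\kappa$-weakly convex. We check three further properties.

\emph{$F_z=G$ on $A_z$.} We have $q_y\le G$ with equality at $y$. On $A_z$ we also have $\psi(\|\theta-z\|)\le G(\theta)$, with equality at $0$.

\emph{Growth.} Let $y\in A_z$ and $t=\|y\|>0$. By monotonicity and convexity of $g$,
\begin{align*}
G(y)+\ip{\nabla G(y)}{z-y}&\le g(t)+g'(t)(a-t)\\
&\le g(a)=\tfrac12(1+3a^2).
\end{align*}
Also $\|z-y\|^2\ge1+t^2-2at\ge1-a^2$. Hence $q_y(z)\le0$ and $F_z(z)=0$. On the unit ball, $F_z(\theta)\ge\frac12\|\theta-z\|^2$.

\emph{Lipschitz constant.} Since $G(\theta)\le\psi(\|\theta-z\|+2)$, we have $0\le F_z-\psi(\|\cdot-z\|)\le4$. Let $w$ be a subgradient of $F_z$ at $\theta$. Weak convexity and this bound give
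\[
\frac{\|w\|^2}{2\kappa}\le F_z(\theta+w/\kappa)-F_z(\theta)\le\frac{2\|w\|}\kappa+4 .
\]
So $\|w\|\le6\sqrt\kappa$.

Now let $R=2\sqrt{\alpha/\mu}$ and $\Omega=B(0,R)$, and let every loss equal $\mu R^2F_z(\theta/R)$. Its Lipschitz constant is at most $12\sqrt{\rho\alpha}\le L$, so both assumptions hold. Every point of the cone $A_z$ has excess loss at least $2\alpha$.

Draw $z$ uniformly from the sphere. For a fixed unit vector $u$, the variable $1-\ip uz^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law. Its density is $w^{(d-3)/2}$ times an increasing function, so its distribution function is at most $w^{(d-1)/2}$. A fixed point therefore lies outside $A_z$ with probability at most $(1-a^2)^{(d-1)/2}$.

Run the algorithm for at most $Q$ evaluations with answers from $\mu R^2G(\cdot/R)$. Its queries and output do not depend on $z$. If they all lie in $A_z$, the run on the true instance is identical and fails. Hence $(Q+1)(1-a^2)^{(d-1)/2}\ge2/3$.
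\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\Omega=B(0,L/(2\mu))$. Let $\psi(\theta)=\frac\mu2\|\theta\|^2$ on $\Omega$, continued radially with slope $L/2$. Put $\sigma^2=L^2/(256d)$ and $\tau^2=200\mu\alpha/d$, so that $\tau\le\sigma$ for $K\ge C$. Draw $z\sim N(0,\tau^2I_d)$ and $x_i=z+\sigma w_i$, with independent standard Gaussian vectors $w_i$. The losses are $f(\theta,x_i)=\psi(\theta)-\ip{x_i}\theta$.

All $\|x_i\|\le L/2$, except with probability $n\Pr[\chi_d^2>32d]\le e^{-12}$. On that event both assumptions hold with $\rho=0$. The excess loss is then $\|\mu\theta-\bar x\|^2/(2\mu)$, where $\bar x$ is the mean record.

Since $n\ge K$, we have $\E\|\bar x-z\|^2\le\mu\alpha/256$. So $\|\bar x-z\|^2\le\mu\alpha/4$ except with probability $1/64$. An $\alpha$-accurate algorithm thus achieves
\begin{equation}\label{eq:est}
\|\mu\hat\theta-z\|^2\le4\mu\alpha=d\tau^2/50
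\end{equation}
with probability above $0.6$.

An evaluation of record $i$ reveals at most one new number $\ip{x_i}u$, where $u$ is a unit vector orthogonal to the earlier queries to that record. Given $z$ and the past, this number has law $N(\ip zu,\sigma^2)$. The posterior of $z$ is therefore Gaussian with precision matrix $\tau^{-2}I_d+\sigma^{-2}\sum uu^\top$.

If $Q\le d\sigma^2/(2\tau^2)$, a trace bound shows that at least $j=\lceil d/2\rceil$ eigenvalues of the posterior covariance are at least $\tau^2/2$. A ball has the largest Gaussian mass when it is centered at the mean. So \eqref{eq:est} has probability at most
\[
\Pr[\chi_j^2\le0.08j]\le(0.08e)^{j/2}<0.5 ,
\]
a contradiction. Hence $Q>d\sigma^2/(2\tau^2)=dK/102400$.
\end{proof}

\end{document}
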